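# THE BREAKDOWN POINT OF THE MINIMAL VOLUME ELLIPSOID FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider a sample $X=\{x_1,\ldots,x_n\}$ in $p$ dimensions which is in general position, so that any $p+1$ of its points are affinely independent. Let $X'$ arise from $X$ by giving arbitrary values to $m$ observations, and call the other observations *good*. Following Donoho and Huber (1983), the breakdown point of a location estimator $T$ is

$$\varepsilon_n^*(T,X)=\min\Big\{\frac mn;\ \sup_{X'}\|T(X')-T(X)\|=\infty\Big\}. \tag{1.1}$$

The Minimal Volume Ellipsoid estimator (MVE) of Rousseeuw (1985) is the center of an ellipsoid of least volume among those covering at least $h$ observations, counted with multiplicity. For $h=[n/2]+1$, his Proposition 3.1 states that

$$\varepsilon_n^*(T,X)=\big([n/2]-p+1\big)/n, \tag{1.2}$$

which tends to 50 %. Here $n\ge 2p$ is understood, since otherwise the right hand side is not positive. We prove (1.2) for all $p\ge2$, and for $p=1$ with $n$ even. For $p=1$ with $n$ odd the formula is false, and Section 4 gives the correct value.

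The original proof combines a counting argument with two geometric assertions, which are left to the reader:

(i) An ellipsoid of bounded volume around a fixed simplex has a bounded center.

(ii) If $h$ points lie on a hyperplane, so that the minimal ellipsoid is flat, then its center is unbounded as some of these points move away.

Lopuhaä and Rousseeuw (1991) extended this approach to $h=[(n+p+1)/2]$ and to the covariance estimate, bounding the axes of the ellipsoid from above and below. Assertion (ii) calls for a different argument. It also calls for a convention, because every point of the hyperplane is the center of a covering ellipsoid of volume zero.

We keep Rousseeuw's counting, but put all the outliers at a single point just *off* the hyperplane. The minimal ellipsoid is then the one around a simplex, and the estimate is the mean of its vertices. In this way both halves of (1.2) become statements about an ellipsoid around a simplex, and one application of the arithmetic-geometric mean inequality settles both. The simplification is that this one inequality replaces the separate arguments for (i) and (ii), with no bounds on individual axes and no flat ellipsoids.

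## 2. ELLIPSOIDS AROUND A SIMPLEX

For a finite sample $Y$, denote by $\bar x_Y$ its mean and by $C_Y$ its covariance matrix, with the number of points as divisor. When $C_Y$ is nonsingular, put

$$d_Y^2(x):=(x-\bar x_Y)^tC_Y^{-1}(x-\bar x_Y).$$

By a *simplex* we mean $p+1$ affinely independent points. For any $p+1$ points $S$, put

$$v(S):=\omega\,p^{p/2}(\det C_S)^{1/2},$$

where $\omega$ is the volume of the unit ball. This is a continuous function of the points. It is positive exactly when $S$ is a simplex, and then it is the volume of the ellipsoid $E_S:=\{x;\ d_S^2(x)\le p\}$.

**Lemma 2.1** Let $S$ be a simplex. Then $E_S$ covers $S$, and any ellipsoid $E$ with center $c$ which covers $S$ satisfies

$$\operatorname{Volume}(E)\ \ge\ v(S)\,\big(1+d_S^2(c)\big)^{1/2}. \tag{2.1}$$

**Proof** Both claims are affine invariant, so we may take $\bar x_S=0$ and $C_S=I$. The square matrix with rows $(1,x^t)/\sqrt{p+1}$, $x\in S$, then has orthonormal columns. Hence its rows have unit length, which says that $\|x\|^2=p$ on $S$. So $E_S$ covers $S$.

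After a rotation, $E$ is given in coordinates $u_1,\ldots,u_p$ by $\sum_j (u_j-c_j)^2/a_j^2\le1$. Average this inequality over $S$, where each coordinate has mean 0 and variance 1, and then compare the arithmetic and geometric means:

$$1\ \ge\ \sum_{j=1}^p\frac{1+c_j^2}{a_j^2}\ \ge\ p\,\Big(\prod_{j=1}^p\frac{1+c_j^2}{a_j^2}\Big)^{1/p}.$$

Therefore

$$\big(\operatorname{Volume}(E)/v(S)\big)^2=p^{-p}\prod_j a_j^2\ \ge\ \prod_j(1+c_j^2)\ \ge\ 1+\|c\|^2. \qquad\square$$

**Remark 1** It is classical that $E_S$ is the smallest ellipsoid around $S$ (see John 1948). The averaging device is not new either. Ball (1992) uses principal axes and the same inequality of means for inscribed ellipsoids, and (2.1) is a quantitative form, for a simplex, of Grübel's (1988) characterization of the mean and covariance matrix. What matters here is to retain the term $d_S^2(c)$. It confines the center when the volume is bounded, and it determines the center when the volume is minimal.

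## 3. THE BREAKDOWN POINT

When the minimal ellipsoid is not unique, $T$ may be the center of any of them.

**Proposition 3.1** Let $p\ge2$ and $p+1\le h\le(n+p+1)/2$. At any sample $X$ in general position, the MVE satisfies

$$\varepsilon_n^*(T,X)=(h-p)/n.$$

In particular, (1.2) holds for $p\ge 2$, $n\ge2p$ and $h=[n/2]+1$.

**Proof** Let $E$ denote the minimal ellipsoid of $X'$, with center $T(X')$.

First take $m\le h-p-1$, and let $M$ be the volume of some ellipsoid covering $X$. There are $n-m\ge h$ good points, so $\operatorname{Volume}(E)\le M$. Moreover, $E$ covers at least $h-m\ge p+1$ good points, and hence a simplex $S\subset X$. By (2.1),

$$d_S(T(X'))\le M/v(S).$$

As $X$ contains only finitely many simplices, $T(X')$ stays bounded.

Now take $m=h-p$, and let $v_0>0$ be the least value of $v(S)$ over the simplices $S\subset X$. Choose a point $z$ which lies on no hyperplane spanned by $p$ points of $X$, and for which

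$$v(x_1,\ldots,x_p,z)<v_0. \tag{3.1}$$

Such $z$ exist with arbitrarily large norm. Indeed, the left hand side of (3.1) is continuous in $z$ and vanishes on the hyperplane through $x_1,\ldots,x_p$, which is unbounded because $p\ge2$. So it suffices to move a remote point of that hyperplane slightly, avoiding finitely many hyperplanes.

Replace $x_{p+1},\ldots,x_h$ by $z$. The ellipsoid belonging to the simplex $\{x_1,\ldots,x_p,z\}$ covers $h$ points of $X'$, so $\operatorname{Volume}(E)<v_0$. By (2.1), $E$ covers at most $p$ good points. To reach $h$ points, it must cover $z$ and exactly $p$ good points, and these form a simplex $S$. Since $E_S$ also covers $h$ points of $X'$, we have $\operatorname{Volume}(E)\le v(S)$, and (2.1) forces $d_S(T(X'))=0$. Thus

$$T(X')=\frac{z+(\text{a sum of }p\text{ points of }X)}{p+1}, \tag{3.2}$$

which is unbounded as $\|z\|\to\infty$. $\square$

**Remark 2** In both halves of the proof, any $h$ points of $X'$ include a simplex. So flat ellipsoids never compete, and it does not matter how $T$ is defined when they do. Also, (3.2) shows that *every* solution breaks down. This is more than exhibiting one solution that does, a distinction made for S-estimators by Lopuhaä, Gares and Ruiz-Gazen (2022).

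Rousseeuw (1985) also introduced the Minimal Covariance Determinant estimator (MCD), which is $\bar x_Y$ for a subsample $Y$ of size $h$ minimizing $\det C_Y$. Its breakdown point is known for general $h$ (see Roelant, Van Aelst and Willems 2009). In our range of $h$, it follows from the same lemma.

**Proposition 3.2** Under the assumptions of Proposition 3.1, the MCD also has breakdown point $(h-p)/n$.

**Proof** Let $Y$ have size $h$ and nonsingular $C_Y$. The values of $d_Y^2$ on $Y$ add up to $hp$, so the ellipsoid $F_Y:=\{x;\ d_Y^2(x)\le hp\}$ covers $Y$. Its volume is a fixed multiple of $(\det C_Y)^{1/2}$, so the MCD is the center of the smallest $F_Y$.

The first half of the preceding proof now applies, with $M$ the largest volume of an $F_Y$ with $Y\subset X$. In the second half, replace (3.1) by $\operatorname{Volume}(F_Y)<v_0$ for $Y=(x_1,\ldots,x_p,z,\ldots,z)$, which can be achieved by the same continuity argument. By (2.1), the optimal subsample contains at most $p$ good points. It therefore consists of $p$ good points and all $h-p$ copies of $z$, and its mean is unbounded as $\|z\|\to\infty$. $\square$

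## 4. THE UNIVARIATE CASE

When $p=1$ a hyperplane is a single point, so the outliers cannot escape along it. The MVE is now the midpoint of a shortest closed interval, possibly of length zero, covering $h$ observations. The following value is known (Lopuhaä and Rousseeuw 1991), and we include the proof in order to cover all dimensions.

**Proposition 4.1** Let $p=1$, $n\ge2$ and $h=[n/2]+1$. At any sample $X$ of distinct values, the MVE satisfies

$$\varepsilon_n^*(T,X)=(n-h+1)/n=[(n+1)/2]/n.$$

**Proof** If $m\le n-h$, then at least $h$ good points remain, so the shortest interval is no longer than the range of $X$. It contains a good point because $m<h$. Hence its midpoint stays bounded.

Next, replace $n-h+1$ observations by a value $z>\max X$. Only $h-1$ good points remain, so the shortest interval contains $z$. Its left endpoint is a point of $X'$, so $T(X')\ge(z+\min X)/2$, which tends to infinity with $z$. $\square$

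**Remark 3** For even $n$ this agrees with (1.2), whereas for odd $n$ it is larger by $1/n$. For instance, when $X=\{0,1,2\}$, replacing one point leaves the estimate in $[-1,3]$, although (1.2) would predict breakdown. The limit of 50 % is not affected.
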